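# The smallest latent interface of a dynamic Bayesian network can require exponentially many slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far a dynamic Bayesian network must be unrolled before its smallest interface appears. In Chopin and Wuillemin (2010), an interface is a set of nodes, and $2h-1$ time steps are enough when a slice has $h$ variables. We show that no subexponential bound holds for *latent interfaces* (arbitrary random variables that make the first slice independent of the last one, in the absence of evidence). We build networks with binary variables and at most two parents per node in which, for almost all parameters, the smallest latent interface at every length up to $2^{ch}$ is at least $2^{ch}$ times larger than in the limit, where $c>0$ is a constant. The proof bounds the rank of the $T$-step transition matrix. This rank is always constant after $2^h$ steps, so for the rank our bound is optimal up to the value of $c$. For interfaces made of nodes, we show that the exact bound is $h$.

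## 1 Introduction

A dynamic Bayesian network (dBN) describes a process of arbitrary length by one finite template. Exact inference exploits this repetition by passing a message through an *interface*, which summarizes what the past says about the future. A smaller interface gives a shorter message. Bilmes and Bartels (2003) observed that the best interface may be spread over several time slices. Chopin and Wuillemin (2010) computed it in polynomial time, using a minimum cut and a linear bound on the number of slices to unroll.

These authors describe an interface by the independence it creates, but they search only among sets of nodes. A natural way to improve their result is to let any random variable play this role. The size of the best such variable is governed by the rank of the powers of the transition matrix. For almost all parameters, these ranks depend only on the graph and the cardinalities. In related models, the corresponding ranks stop decreasing after linearly many steps (Poljak, 1989; Gadouleau, 2018). One may therefore hope that a short unrolling is still sufficient.

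We show that it is not. The rank can keep decreasing for exponentially many steps, and an exponential factor can remain to be gained after all these steps. With specially chosen tables this would be no surprise, since a deterministic dBN can be a counter. In our networks it happens for *almost every* choice of tables, so the graph alone has to do the counting.

Section 2 introduces latent interfaces and relates them to ranks. Section 3 reviews the known bounds on the unrolling length and gives the exact one for sets of nodes. Section 4 proves the exponential lower bound. Section 5 gives a second example, in which the rank collapses much further, and section 6 concludes.

## 2 Dynamic Bayesian networks

We write $[k]=\{1,\dots,k\}$. The slice $\mathbf X_t$ consists of $h$ discrete variables at time $t$. A *node* is a variable at a given time. The size of a set of nodes is the product of their cardinalities.

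**Definition 1.** A *2-TBN* gives each variable of $\mathbf X_t$ a set of parents in $\mathbf X_{t-1}\cup\mathbf X_t$, without directed cycles and independently of $t$. Its *parameters* $\theta$ are one conditional probability table per variable, used at every $t\ge1$. Together with a prior on $\mathbf X_0$, they define the dBN of length $T$ on $\mathbf X_0\cup\dots\cup\mathbf X_T$.

The prior is always assumed positive. We denote by $P$ the transition matrix, so that $P^T(x,y)=\Pr(\mathbf X_T=y\mid \mathbf X_0=x)$.

### 2.1 The notion of latent interface

A *node interface* is a set of nodes that meets every path from $\mathbf X_0$ to $\mathbf X_T$ in the moral graph. This is the interface of Chopin and Wuillemin (2010). Its joint value is a special case of the following notion.

**Definition 2.** A *latent interface* at length $T$ is a finite random variable $W$, jointly distributed with the dBN, such that $\mathbf X_0$ and $\mathbf X_T$ are independent given $W$. We denote by $\mu_T(\theta)$ the least number of values of such a variable.

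**Definition 3.** The *generic rank* at length $T$ is $r_T=\max_\theta \operatorname{rank}P^T$. We write $r_\infty=\lim_T r_T$.

The minors of $P^T$ are polynomials in $\theta$. Hence, for Lebesgue almost every $\theta$, we have $\operatorname{rank}P^T=r_T$ for all $T$. The rank of $P^T$ does not increase with $T$. Once $T$ reaches the order of $P$, it equals the number of nonzero eigenvalues of $P$, counted with algebraic multiplicity. In particular, $r_{2^h}=r_\infty$ for binary variables.

**Proposition 1.** *We always have $\mu_T(\theta)\ge\operatorname{rank}P^T$. If all table entries are positive, equality holds for all sufficiently large $T$. Thus, for almost every $\theta$, we have $\mu_T(\theta)\ge r_T$ for all $T$, and $\min_T\mu_T(\theta)=r_\infty$.*

*Proof.* A latent interface gives $P^T(x,y)=\sum_w\Pr(w\mid x)\Pr(y\mid w)$, which proves the inequality.

Now let $P$ be positive, with stationary distribution $\pi$. The row spaces of the matrices $P^T$ are nested, so they eventually equal a fixed space, of dimension $r$ say, which contains $\pi$. Its vectors of sum $1$ form an affine space of dimension $r-1$. Since $\pi$ is positive, it lies in the relative interior of a simplex of this affine space whose $r$ vertices $v_w$ are probability vectors. The rows of $P^T$ converge to $\pi$. So for large $T$ we can write $P^T(x,\cdot)=\sum_w\lambda(x,w)v_w$ with convex coefficients. This defines a latent interface with $r$ values. □

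## 3 Unrolling length and rank

Chopin and Wuillemin (2010, Proposition 3) show that the smallest node interface appears at length $2h-1$. Similar bounds are known for several ranks.

Poljak (1989) determined the maximum rank of $M^T$ over the $h\times h$ matrices $M$ with a given zero pattern. It is constant for $T\ge h$. Gadouleau (2018) obtained the same conclusion for finite dynamical systems. In our terms, if the cardinalities are equal and no arc lies within a slice, the maximum of $\operatorname{rank}P^T$ over *deterministic* tables is constant for $T\ge h$.

Other results identify ranks with cuts. Cui et al. (2016) do so for networks of freely chosen tensors whose dimensions are powers of one integer, and give counterexamples for mixed dimensions and for repeated tensors. Chen et al. (2024) relate ranks to d-separators under additional assumptions on the tables. We know of no earlier superlinear lower bound on the length at which $r_T$ stabilizes.

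For comparison with our main result, we first give the exact bound for node interfaces. The argument uses integer potentials, as in the theory of dynamic flows (Orlin, 1983).

**Proposition 2.** *The minimum size of a node interface, over all lengths, is attained at length $h$. For every $h\ge2$, there is a 2-TBN for which it is not attained at length $h-1$.*

*Proof.* We work in the moral graph unrolled over all $t\in\mathbb Z$. This does not change the node interfaces, since every path from slice $0$ to slice $T$ contains one whose inner nodes lie strictly between these slices.

Let $\mathbf I$ be a node interface at length $T\geq 1$. Let $\mathbf L$ be the set of nodes reachable from the slices $t\le0$ by paths avoiding $\mathbf I$. For each variable $v$, let $a_v$ and $b_v$ count the times $t\ge0$ with $v_t\in\mathbf L$ and with $v_t\in\mathbf L\cup\mathbf I$, respectively. Then $\mathbf I$ has $b_v-a_v$ copies of $v$. Every neighbor of $\mathbf L$ is in $\mathbf L\cup\mathbf I$, so counting gives
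$$a_v\le b_v,\qquad a_u+d\le b_v\quad\text{whenever $u_t$ and $v_{t+d}$ are adjacent.}\tag{1}$$

Suppose that some integer $j$ with $\min b\le j\le\max a$ is not a value of $a$. Subtract $1$ from all entries of $a$ and $b$ that exceed $j$. This preserves (1), because $d\le1$. It increases no difference $b_v-a_v$, and it decreases $\max a-\min b$.

After repeating this operation and translating, we have $\min b=1$ and $\max a\le h$. By (1), no edge joins $\{v_t:t<a_v\}$ to $\{v_t:t\ge b_v\}$. Hence $\{v_t:a_v\le t<b_v,\ 0\le t\le h\}$ is a node interface at length $h$, and it is no larger than $\mathbf I$.

For the second claim, take only the arcs $X^i_{t}\to X^{i+1}_{t+1}$ for $1\le i<h$. The empty set is an interface at length $h$ but not at length $h-1$. □

## 4 Exponential unrolling

We call a 2-TBN *elementary* if its variables are binary and each has at most two parents, all in the preceding slice. Our main result is the following.

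**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $h$, some elementary 2-TBN with $h$ variables satisfies*
$$r_T\ \ge\ 2^{ch}\,r_\infty\qquad\text{for all }1\le T\le2^{ch}.$$
*Consequently, for almost every $\theta$ and all such $T$, we have $\mu_T(\theta)\ge2^{ch}\min_{T'}\mu_{T'}(\theta)$.*

In particular, for almost all parameters, the transition matrix has a Jordan block of exponential size for the eigenvalue $0$.

To prove the theorem, we first build a switch, which forces a choice between two channels whatever its tables are. Switches let us encode a Boolean formula in the graph, so that a high rank can be carried through time only along sequences that nearly satisfy the formula. We then choose a formula that describes a counter.

### 4.1 Building a switch

Let $k\ge2$ be a power of two and let $D=\log_2(2k)$. A *bundle* is a $k$-tuple of parentless binary nodes in one slice. We identify it with its value in $\mathbb F_2^k$. For $U\subseteq[k]$, we write $\chi_U(v)=(-1)^{\sum_{i\in U}v_i}$.

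A *comparator* of two $k$-tuples of nodes is a complete binary tree, directed towards its root, whose leaves are the $2k$ given nodes. The $i$-th nodes of the two tuples are siblings. With suitable deterministic tables, the root is $1$ exactly when the tuples are equal.

A *switch of date $t$* is attached to two bundles $a,a'$ in slices $t-1$ or $t$, and to two bundles $b,b'$ in slices $t-1$, $t$ or $t+1$. Its own nodes are:

- bundles $R_1,\dots,R_{k-1}$ in slice $t$, where we also put $R_0=a$ and $R_k=a'$;
- for each $i\in[k]$, a comparator of $R_{i-1}$ and $R_i$ with root $Y_i$, whose inner levels occupy slices $t+1,\dots,t+D$;
- for each $i\in[k]$, a node $Z_i$ in slice $t+D+1$, with parents $Y_i$ and $b_i$;
- a comparator of $(Z_1,\dots,Z_k)$ and $b'$ with root $E$, whose inner levels occupy slices $t+D+2,\dots,t+2D+1$.

Each arc that skips slices is subdivided by new *delay nodes*, one per skipped slice. The switch has $O(k^2)$ own nodes, all in slices $t,\dots,t+2D+1$. Given a function $\varphi:\{0,1\}\to\mathbb R$, its *kernel* is
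$$\Gamma(a,a';b,b')=\mathbb E[\varphi(E)\mid a,a',b,b'].$$

The next lemma rests on the fact that normalization removes one dimension from the difference of two distributions. This fact also underlies the sensitivities of Kozlov and Singh (1995).

**Lemma 1.**

*(a) For all tables and all $\varphi$, we can write $\Gamma=\sum_\sigma A_\sigma(a,a')B_\sigma(b,b')$ with at most $k^2$ terms. In one term, called open, the matrix $B_\sigma$ has rank at most $1$. In every other term, $A_\sigma$ has rank at most $1$.*

*(b) For $\varphi(e)=e$ and suitable tables,*
$$\Gamma=\sum_{U,U'\subseteq[k]}w(U,U')\,\chi_U(a+a')\,\chi_{U'}(b+b'),$$
*where $w\ge0$, and where $w(U,[k])>0$ and $w(\emptyset,U')>0$ for all $U,U'$.*

*Proof.* (a) Put
$$\eta_i=\Pr(Y_i=1\mid R_{i-1},R_i),\qquad \psi(z,b')=\mathbb E[\varphi(E)\mid Z=z,b'].$$
Let $p_i(z_i\mid y_i,b_i)$ be the conditional law of $Z_i$, with the delay nodes summed out. Expand the following function of $y\in\{0,1\}^k$ as a multilinear polynomial:
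$$\sum_z\psi(z,b')\prod_ip_i(z_i\mid y_i,b_i)=\sum_{J\subseteq[k]}B_J(b,b')\prod_{i\in J}y_i.\tag{2}$$
The $Y_i$ are independent given the bundles. Hence $\Gamma=\sum_JA_JB_J$, where
$$A_J(a,a')=\mathbb E\Big[\prod_{i\in J}\eta_i\ \Big|\ a,a'\Big].$$

The open term is $J=[k]$. Since $Z_i$ is binary, there are functions $\Delta_i$ such that
$$p_i(z_i\mid1,b_i)-p_i(z_i\mid0,b_i)=(-1)^{z_i}\Delta_i(b_i).$$
Therefore
$$B_{[k]}(b,b')=\Big(\prod_i\Delta_i(b_i)\Big)\Big(\sum_z\chi_{[k]}(z)\psi(z,b')\Big),$$
which has rank at most $1$.

For $J\ne[k]$, let $i$ and $j$ be the smallest and largest indices outside $J$. The factors of $\prod_{p\in J}\eta_p$ fall into three groups. They involve only $R_0,\dots,R_{i-1}$, only $R_i,\dots,R_{j-1}$, and only $R_j,\dots,R_k$, respectively. By independence, $A_J=f_i(a)\,c_J\,g_j(a')$, where $c_J$ is a number and the functions $f_i,g_j$ do not otherwise depend on $J$. We merge the terms that have the same pair $(i,j)$, moving $c_J$ into the second factor. This leaves $1+k(k+1)/2\le k^2$ terms.

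(b) Let the bundles be uniform, let the delay nodes copy, and let the comparators test equality. Let $Z_i=b_i$ with probability $(3+Y_i)/4$. The left side of (2) becomes
$$\prod_i\Big(\frac12+\frac{1+y_i}4(-1)^{b_i+b_i'}\Big).$$
Thus each $B_J$ is a nonnegative combination of the characters $\chi_{U'}(b+b')$. All of them occur in $B_\emptyset$, and $B_{[k]}=4^{-k}\chi_{[k]}(b+b')$.

For $J\ne[k]$, the matrix $A_J$ is the positive constant $2^{-k|J|}$. Finally, $A_{[k]}$ is a positive multiple of the indicator of $a=a'$, which equals $2^{-k}\sum_U\chi_U(a+a')$. □

### 4.2 Building the network

We use periodic formulas, as in Orlin (1981).

**Definition 4.** A *transition formula* $\Phi(x,x')$ is a list of nonempty clauses over an unprimed and a primed copy of the same Boolean variables. Its *size* $\ell$ is its number of literal occurrences. A sequence $x_0,x_1,\dots$ is a *run with $e$ faults* if every pair $(x_{t-1},x_t)$ falsifies at most $e$ clauses. It is a *run* if $e=0$.

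Occurrences of a variable are counted over both copies. We assume that each variable $z$ occurs with both signs, adding the clause $z'\vee\neg z'$ if necessary.

Following a classical reduction to path problems (Even et al., 1976), we associate a two-terminal multigraph, called a *stage*, with each variable and each clause.

- The stage of a variable $z$ consists of two internally disjoint paths between the terminals, called the *routes* of $z$ and $\neg z$. The route of a literal has one edge for each occurrence of the *opposite* literal.
- The stage of a clause consists of parallel edges, one for each occurrence in the clause.

Each occurrence thus owns one route edge and one clause edge.

We divide the stages into $q$ groups and concatenate each group into a *line*. For every time $t$ we take a copy of each line, and we identify its first vertex with the last vertex of copy $t-1$. Every other vertex of copy $t$ becomes a bundle of slice $t$.

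The edges of the lines are not arcs of the network. They indicate where the switches are attached. For each occurrence and each $t$, we add a switch of date $t$ as follows:

- $a,a'$ are the ends of its route edge in copy $t$;
- $b,b'$ are the ends of its clause edge, in copy $t$ if the occurrence is primed and in copy $t+1$ otherwise.

The construction is invariant under translation in time. We call the variables obtained so far the *body*. They form no directed cycle in the template.

Finally, let $E^j$ be the variable that plays the role of $E$ for the occurrence $j\in[\ell]$. We add a binary variable $F^j$ such that $F^j_t$ has parents $F^j_{t-1}$ and $E^j_{t-1}$. The result is an elementary 2-TBN with $O(\ell k^2)$ variables.

### 4.3 Bounding the rank

Write the table of $F^j$ as
$$\Pr(F^j_t=1\mid F^j_{t-1}=f,\ E^j_{t-1}=e)=\beta_j(e)+f\varphi_j(e).$$
Let $Q$ be the transition matrix of the body. Let $u$ denote a state of the body, and $e_j$ the value of $E^j$ in $u$. For $S\subseteq[\ell]$, the matrix $P$ sends the function $g(u)\prod_{j\in S}f_j$ to
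$$(Qg)(u)\prod_{j\in S}\big(\beta_j(e_j)+f_j\varphi_j(e_j)\big).$$
So $P$ is similar to a block triangular matrix whose $2^\ell$ diagonal blocks are
$$K_S(u,u')=Q(u,u')\prod_{j\in S}\varphi_j(e_j).\tag{3}$$

The lower bound on the rank uses a positivity argument in the style of Griffiths (1967).

**Lemma 2.** *If $\Phi$ has a run $x_0,\dots,x_L$, then $r_T\ge2^{kq}$ for $1\le T\le L-2D-3$.*

*Proof.* It suffices to exhibit one choice of parameters. We take uniform bundles, the tables of Lemma 1(b), $\beta_j=0$ and $\varphi_j(e)=e$. Put $K=K_{[\ell]}$. By (3), $\operatorname{rank}P^T\ge\operatorname{rank}K^T$.

Consider the finite network formed by the bundles of copies $1,\dots,L$ of the lines and by the switches of dates $1,\dots,L-1$. Some edges of copies $1$ and $L$ belong to none of these switches, and we call them *free*. Let $s,s'\in\mathbb F_2^{kq}$ be the values of the first and last bundles of the $q$ lines. Multiply the outputs $E$ of all these switches and the indicators that the two ends of each free edge are equal. Let $H(s,s')$ be the expectation of this product given $s,s'$.

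The finite network contains every body node of the slices $2D+2,\dots,L-1$. Each of its factors involves at most two consecutive slices. The free edges involve only the slices $0,1,L-1,L$. Grouping the factors by time therefore gives
$$H=H_1K^{L-2D-3}H_2$$
for some matrices $H_1,H_2$. It remains to show that $H$ has rank $2^{kq}$.

Expand each kernel by Lemma 1(b), and expand each equality indicator into characters. A term of the expansion labels each edge with a subset of $[k]$ and has a nonnegative coefficient. It survives the average over the inner bundles exactly when the labels around each inner bundle have empty symmetric difference. In that case, the symmetric differences at the two ends of a line are equal. Hence
$$H(s,s')=\sum_{U_1,\dots,U_q\subseteq[k]}c(U_1,\dots,U_q)\prod_{i=1}^q\chi_{U_i}(s^i+s'^i),\qquad c\ge0,$$
where $s^i$ and $s'^i$ are the end bundles of line $i$. The rank of $H$ is the number of nonzero coefficients.

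Fix $U_1,\dots,U_q$. We label copy $t$ of line $i$ as follows.

- In a variable stage, the route of the literal that is true in $x_t$ receives $U_i$ on every edge. The other route receives $\emptyset$.
- In a clause stage, we select an occurrence that is true in $(x_{t-1},x_t)$. The other edges receive $[k]$. The selected edge receives the label that makes the symmetric difference over the stage equal to $U_i$.

This term survives the average. The route edge of a selected occurrence lies on the route of a false literal, so its switch has labels $(\emptyset,U')$ for some $U'$. Every other switch has labels $(U,[k])$ for some $U$. By Lemma 1(b), the term has a positive coefficient. Thus $c(U_1,\dots,U_q)>0$. □

We now give an upper bound, which holds for all parameters.

**Lemma 3.** *Let $\tau\ge1$ be an integer, and assume one of the following.*

*(a) Each stage is a line by itself, each variable occurs at most $\Delta$ times, and $\Phi$ has no infinite run with $(2\Delta+1)\tau$ faults.*

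*(b) We have $q=\tau=1$, and $\Phi$ has no infinite run.*

*Then $r_\infty\le2^\ell\,k^{6\ell}\,2^{k(q-\tau)}$.*

*Proof.* Fix arbitrary parameters and $S\subseteq[\ell]$. By (3), it suffices to show that $K_S$ has at most $k^{6\ell}2^{k(q-\tau)}$ nonzero eigenvalues.

Apply Lemma 1(a) to each occurrence $j$, with $\varphi=\varphi_j$ if $j\in S$ and $\varphi=1$ otherwise. A *setting* $\sigma$ chooses one term for each of the $\ell$ switches of a given date. The set $\Sigma$ of settings has at most $k^{2\ell}$ elements.

Settings $\sigma,\sigma'$ for the dates $t-1,t$ put a matrix on each edge of copy $t$ of the lines. Multiply these matrices entry by entry with the probabilities of the bundles of slice $t$ on the lines, and sum over the inner bundles. This gives a matrix $M_{\sigma,\sigma'}$ of order $2^{kq}$, indexed by the first and last bundles. It is a tensor product with one factor per line. Let $M$ be the block matrix $(M_{\sigma,\sigma'})_{\sigma,\sigma'\in\Sigma}$.

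For large $T$, wrap the body around a time circle of length $T$. The result is a Bayesian network, and $\operatorname{tr}K_S^T$ is the expectation of $\prod_t\prod_{j\in S}\varphi_j(E^j_t)$ in it. Given the bundles of the lines, the switches are independent. Expanding their kernels gives
$$\operatorname{tr}K_S^T=\sum_{\sigma_1,\dots,\sigma_T}\operatorname{tr}\big(M_{\sigma_T,\sigma_1}M_{\sigma_1,\sigma_2}\cdots M_{\sigma_{T-1},\sigma_T}\big)=\operatorname{tr}M^T.$$
This holds for all large $T$, so $K_S$ and $M$ have the same nonzero eigenvalues, with the same multiplicities.

We say that $(\sigma,\sigma')$ *blocks* a stage if the resulting matrix between its two terminals has rank at most $1$. It blocks a line if it blocks one of its stages. The pair is *good* if it blocks fewer than $\tau$ lines. If it is not good, then
$$\operatorname{rank}M_{\sigma,\sigma'}\le2^{k(q-\tau)}.\tag{4}$$

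We claim that the good pairs form an acyclic directed graph on $\Sigma$. Call a variable *decided* in $\sigma$ if all the switches along one of its routes are open. Define an assignment $x(\sigma)$ by choosing such a route for each decided variable and making its literal true. The other variables receive arbitrary values. We make two observations, both using the fact that an entrywise product of matrices of rank at most $1$ has rank at most $1$.

- If a variable is undecided in $\sigma'$, then each of its routes contains a matrix of rank at most $1$. So its stage is blocked by $(\sigma,\sigma')$.
- Suppose that a clause is false in $(x(\sigma),x(\sigma'))$ and that all its variables are decided, in $\sigma$ for unprimed occurrences and in $\sigma'$ for primed ones. Each of its occurrences has its route edge on a chosen route, so its switch is open. All the clause edges then have rank at most $1$, and the stage is blocked.

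A directed cycle of good pairs would give an infinite periodic sequence $(\sigma_t)$. In case (a), fewer than $\tau$ variables are undecided in each $\sigma_t$. So each step of $x(\sigma_t)$ falsifies at most $\tau+2\Delta\tau$ clauses. In case (b), no stage is blocked, so $x(\sigma_t)$ is a run. Both conclusions contradict the hypothesis, which proves the claim.

Write $M=G+B$, where $G$ consists of the blocks of the good pairs, and put $n=|\Sigma|$. The claim gives $G^n=0$, hence
$$M^n=\sum_{i=0}^{n-1}G^iBM^{n-1-i}.$$
By (4), $\operatorname{rank}B\le n^22^{k(q-\tau)}$. So $\operatorname{rank}M^n\le n^32^{k(q-\tau)}$, which bounds the number of nonzero eigenvalues of $M$. □

### 4.4 Building the counter

To keep the network of size $O(\ell)$, we need a constant $k$. Lemma 3 is then useful only if $\tau$ is proportional to $\ell$. So we need a counter of linear size that must stop even when a constant fraction of its clauses may fail at every step.

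**Proposition 3.** *There are constants $\delta,c_1,\Delta>0$ such that, for every sufficiently large $\ell_0$, some transition formula of size $\ell\in[c_1\ell_0,\ell_0]$ has the following properties. Each variable occurs at most $\Delta$ times, there is a run with at least $2^{c_1\ell}$ steps, and there is no infinite run with $\delta\ell$ faults.*

We store the count in a tensor code and update it with a much smaller controller, whose moves are checked by a PCP of proximity. Hirahara and Ohsaka (2024) apply such proofs to consecutive configurations of a machine. Ben-Sasson et al. (2017) combine them with tensor codes to obtain interactive proofs of linear length. We use two published results, where $|y|$ denotes Hamming weight.

**Fact 1** (expander codes; Sipser and Spielman, 1996). *There is $\gamma\in(0,1)$ such that, for every large even $m$, there are $m/2$ parity checks on $m$ bits, each involving a bounded number of bits, for which every word $y$ with $|y|\le\gamma m$ violates at least $|y|$ checks.*

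**Fact 2** (assignment testers; Dinur, 2007; see also Goldreich and Meir, 2007). *There are an integer $c_0\geq 1$ and $\varepsilon_0>0$ with the following property. For every satisfiable Boolean circuit of size $s\ge2$, there is a list of at most $s^{c_0}$ constraints, each on a bounded number of input bits and auxiliary bits. Every accepted input extends to an assignment satisfying all the constraints. If an input has relative distance $\eta$ from the accepted inputs, then every extension violates at least a fraction $\varepsilon_0\eta$ of them.*

Fix $d=2c_0+1$ and put $N=m^d$. We impose the checks of Fact 1 on every axis-parallel row of an array in $\mathbb F_2^{[m]^d}$. An array that violates no check is a *codeword*. The next lemma is an elementary relative of the results of Dinur et al. (2006).

**Lemma 4.** *There are $\gamma_d,\lambda_d>0$, independent of $m$, such that an array $y$ with $|y|\le\gamma_dm^d$ that violates $\nu$ checks has $|y|\le\lambda_d\nu$. In particular, every nonzero codeword has weight greater than $\gamma_dm^d$.*

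*Proof.* We use induction on the dimension, with $\gamma_1=\gamma$ and $\lambda_1=1$. Put $\gamma_d=\gamma\gamma_{d-1}/2$. Cut $y$ into $m$ layers according to its first coordinate. A layer is *light* if its weight is at most $\gamma_{d-1}m^{d-1}$. The light layers have total weight at most $\lambda_{d-1}\nu$, and at most $\gamma m/2$ layers are not light.

Now consider the rows in the first direction. Those of weight at most $\gamma m$ have total weight at most $\nu$. Every other row has at least half of its weight in light layers. Thus $|y|\le(1+2\lambda_{d-1})\nu$. □

*Proof of Proposition 3.* Choose independent words $g_1,\dots,g_{m/2}\in\mathbb F_2^m$ that satisfy the checks. Their $d$-fold tensor products are $n=(m/2)^d$ independent codewords. We number these $G_0,\dots,G_{n-1}$ in lexicographic order, and write $G_p=g_{p_1}\otimes\dots\otimes g_{p_d}$. The codeword $\sum_p\alpha_pG_p$ *stores* the integer $\sum_p\alpha_p2^p$.

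*The machine.* A state of the controller is a triple $(p,\alpha,\kappa)$, where $0\le p<n$ is a position, $\alpha$ is a guessed binary digit and $\kappa$ is a carry bit. The legal moves, with $\alpha'$ arbitrary, are
$$(p,\alpha,\kappa)\to(p+1,\alpha',\alpha\kappa)\ \text{ if }p<n-1,\qquad (n-1,\alpha,\kappa)\to(0,\alpha',1)\ \text{ if }\alpha\kappa=0.$$
There are two registers $u,v\in\mathbb F_2^N$. Put $u^*=u+\alpha G_p$ and $v^*=v+(\alpha+\kappa)G_p$. The update rule is
$$\begin{cases}u'=u^*,\ v'=v^*&\text{if }p<n-1,\\ u^*=0,\ u'=v^*,\ v'=0&\text{if }p=n-1.\end{cases}\tag{5}$$

A *pass* is a sequence of $n$ moves starting at $p=0$ with $\kappa=1$. Suppose that a pass starts with $v=0$ and with $u$ storing an integer. The test $u^*=0$ forces the guessed digits to be the digits of this integer. The pass therefore ends with $v=0$ and with $u$ storing the next integer, and its last move forbids overflow. Starting from $0$, the machine can make $2^n-1$ passes, but it cannot go on forever.

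*The constraints.* We encode a controller state by $d+3$ blocks of $m$ bits. The first $d$ blocks are $g_{p_1},\dots,g_{p_d}$. The last three repeat $\alpha$, $\kappa$ and the truth value of $p=n-1$. Distinct encodings differ in at least $\gamma m$ places.

The Boolean variables are $u$, $v$, a word $w$ of length $(d+3)m$, and auxiliary bits. There are three groups of constraints.

1. A circuit of size $O(m^2)$ recognizes the pairs $(w,w')$ that encode a legal move, by comparing each block with each $g_i$. Fact 2 turns it into $O(m^{2c_0})\le N$ constraints, in which we use primed auxiliary bits. We repeat the whole list so that it has between $N$ and $2N$ constraints.
2. We impose the parity checks on $u'$ and $v'$.
3. For each $i=(i_1,\dots,i_d)\in[m]^d$, one constraint imposes coordinate $i$ of (5). It computes coordinate $i$ of $G_p$ from bit $i_j$ of block $j$ of $w$, for $j\le d$. It reads the other data from bit $i_1$ of the last three blocks.

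This gives $\Theta(N)$ constraints of bounded arity. Each bit of $w$ is read by $N/m$ constraints of the third group. The computation starting from $0$ satisfies all the constraints for at least $2^n$ steps, and $n=N/2^d$.

*Tolerance to faults.* Suppose that an infinite sequence violates at most $\delta_0N$ constraints per step, where $\delta_0$ is a small constant. By Fact 2, each pair $(w_{t-1},w_t)$ is within distance $O(\delta_0m)$ of a legal pair. For small $\delta_0$ this is less than $\gamma m/2$. So each $w_t$ has a unique nearest encoding, and the decoded states follow legal moves.

It follows that at every step, rule (5) for the decoded state holds in all but $C\delta_0N$ coordinates, for some constant $C$. We choose $\delta_0$ so that $C\delta_0$ and $\lambda_d\delta_0$ are both at most $\gamma_d/2$.

We say that a register *tracks* a codeword if it is within distance $\gamma_dN/2$ of it. When a register that tracks a codeword is updated, or when a register is reset, the result is within distance $\gamma_dN$ of the codeword prescribed by (5). It violates at most $\delta_0N$ checks. By Lemma 4, its distance from that codeword is at most $\lambda_d\delta_0N$, so it tracks it.

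After the first return to $p=0$, the register $v$ tracks $0$. One pass later, $u$ tracks a combination of the $G_p$ and $v$ tracks $0$ again. From then on, the tracked codewords follow the assignments in (5) exactly. They also pass the test in (5). Indeed, at the end of a pass, the codeword tracked by $u^*$ has weight at most $\gamma_dN/2+C\delta_0N\le\gamma_dN$, so it is zero. We obtain an infinite fault-free computation, which is impossible.

*Bounded occurrences.* Replace each constraint by a bounded number of equivalent clauses. Then apply the replacement of Papadimitriou and Yannakakis (1991). Each occurrence of a variable receives its own copy of that variable. The primed copies are required to be equal along the edges of a bounded-degree graph in which every set $A$ of at most half of the vertices has at least $|A|$ outgoing edges.

The size remains $\Theta(N)$, and runs are preserved. In a run of the new formula with $e$ faults, at most $e$ copies disagree with their majority at each time $t\ge1$. So the majority values form a run of the old formula with $3e$ faults. The new formula therefore has no infinite run with $\delta_0N/3$ faults. Since $m$ may be any large even number, its size can be placed within a constant factor below any large $\ell_0$. □

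*Proof of Theorem 1.* Take the formula of Proposition 3 and let each stage be a line. Put $\tau=\lfloor\delta\ell/(2\Delta+1)\rfloor$. Choose a constant power of two $k$ such that $k\tau\ge(2+6\log_2k)\ell$ for all large $\ell$. Lemmas 2 and 3(a) give
$$r_\infty\le2^{kq-\ell},\qquad r_T\ge2^{kq}\quad\text{for }1\le T\le2^{c_1\ell}-2D-3.$$

The network has $O(\ell)$ variables. Given a large $h$, we choose $\ell=\Theta(h)$ so that it has at most $h$ variables. We complete it with isolated variables, which change no rank for $T\ge1$. This proves the first statement, and the second follows from Proposition 1. □

## 5 A second example

In Theorem 1, the limit $r_\infty$ may itself be exponential in $h$. With an ordinary counter and wide bundles, the number of bits needed for a latent interface falls by a polynomial factor after a superpolynomial delay. This example does not use section 4.4.

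**Theorem 2.** *Let $0<\varepsilon<1/6$. For every sufficiently large $h$, some elementary 2-TBN with $h$ variables satisfies*
$$r_T\ge2^{h^{1/2-\varepsilon}}\quad\text{for all }1\le T\le2^{h^\varepsilon},\qquad\text{and}\qquad r_\infty\le2^{h^{2\varepsilon}}.$$

*Proof.* Let $n=\lceil h^\varepsilon\rceil+1$. Use digits $z_1,\dots,z_n$ and carries $\kappa_1,\dots,\kappa_{n+1}$, with clauses expressing
$$\kappa_1'=1,\qquad z_i'=z_i\oplus\kappa_i',\qquad\kappa_{i+1}'=z_i\wedge\kappa_i',\qquad\kappa_{n+1}'=0.$$
This formula has size $\ell=O(n)$. It has a run with $2^n-1$ steps and no infinite run.

Put all the stages on one line. Choose a power of two $k=\Theta(\sqrt{h/n})$ such that the network has at most $h$ variables, and complete it with isolated variables. For large $h$, we have $k\ge h^{1/2-\varepsilon}$ and $2^n-2D-4\ge2^{h^\varepsilon}$. So Lemma 2 gives the first bound. Lemma 3(b) gives $\log_2r_\infty=O(n\log h)$, which implies the second. □

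## 6 Conclusion

We compared the unrolling lengths needed for two notions of interface. For sets of nodes, $h$ time steps always suffice and are sometimes necessary. For arbitrary random variables, $2^{\Omega(h)}$ steps can be necessary for almost all parameters, even with binary variables and two parents per node. For binary networks, the worst-case length at which the generic rank stabilizes is $2^{\Theta(h)}$. The short unrolling on which the method of Chopin and Wuillemin rests therefore cannot be kept when the restriction to sets of nodes is removed.

Our results concern exact independence without evidence. The matching upper bound $2^h$ concerns the rank only, since the length supplied by Proposition 1 depends on the parameters. The switch also uses binary variables in an essential way. Whether an exponential delay can occur when every variable has at least three values is left open.
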